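\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{cite}

\newcommand{\pr}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\srarq}{\mbox{SR-ARQ}}
\newcommand{\srecho}{\mbox{SR-ECHO}}

\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the Control State of Selective Repeat\\ in High Speed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selective repeat protocols keep a scoreboard of missing packets whose size
grows with the window $W$. We ask how much of this control state is necessary
for asymptotically full throughput. In our model, payloads are uncoded, packets
are lost independently with a fixed probability $p$, and the round-trip time is
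$W$ slots. Each endpoint has a slot clock and a cumulative pointer for free,
and computation is unrestricted. We show that the answer has a sharp threshold
in the header length, at $\beta=\sum_{g\ge1}h(p^g)$ bits per packet, where $h$
is the binary entropy. With headers of $b<\beta$ bits, $\Theta(W)$ bits of
state are needed. If acknowledgements echo the header, the minimum per endpoint
is $((1-p)(\beta-b)+o(1))W$. With $b>\beta$, the scoreboard can be kept in the
packets in flight, although they are subject to loss, and $O(\log W)$ bits
suffice. More precisely, coming within a fraction $\eps$ of full throughput
takes $\Theta(\log(1/\eps))$ bits for $e^{-cW}\le\eps\le1/W$, where $c>0$ is a
constant. The protocol attaining these bounds never delivers incorrect data,
and its expected re-sequencing buffer is $O(W\log W)$, as for ordinary
selective repeat. For $p\le0.18$, a one-bit header is above the threshold.
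\end{abstract}

\section{Introduction}

A reliable transport protocol uses two kinds of memory. It buffers
\emph{payloads} that cannot be released yet, and it maintains \emph{control
state} that tells it which packets are still missing. Ghaderi and
Towsley~\cite{gt13} studied how the first kind scales with the window size
$W$. Their protocol \srarq\ keeps $W$ packets outstanding, however far apart
their sequence numbers are. They showed that it reaches full throughput with a
re-sequencing buffer of $\Theta(W\log W)$ packets, using headers and
acknowledgements (ACKs) of $\Theta(\log W)$ bits. The protocol also keeps a
timer for each outstanding packet and a mark for each acknowledged packet in
its buffer. This second kind of memory is not part of their comparison.

In hardware transports, control state is often the scarcer resource. Payloads
can be read from and written to host memory directly, whereas control state is
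consulted for every packet and competes for space on the network
interface~\cite{irn,srnic}. Designers usually choose between go-back-$N$, which
needs a few counters but repeats a window after each loss, and selective
repeat, which needs a bitmap as long as the window. It is natural to ask
whether full throughput really requires state proportional to $W$.

The set of missing packets does contain that much information. At loss
probability $p$, and with $q=1-p$, \srarq\ introduces about $qW$ new packets
per round trip. After $g$ round trips, each of them is still missing with
probability $p^g$. This suggests that the set has an entropy of about
$q\beta W$ bits, where
\begin{equation}
\label{e:beta}
    \beta=\beta(p)=\sum_{g\ge1}h(p^g)
\end{equation}
and $h$ is the binary entropy function. However, this information need not
reside at the endpoints. A header that is echoed in an ACK returns to the
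sender one round trip later, so the network itself acts as a memory. The
difficulty is that this memory is erased by the very losses that it must
record.

We determine how far such a memory can replace the scoreboard. We consider
uncoded payloads, independent losses and a fixed round-trip time, and we count
the bits that an endpoint keeps beyond a clock and a cumulative pointer. With
$b$ header bits per packet, our results are as follows.
\begin{itemize}
\item If $b<\beta$, every protocol with asymptotically full throughput keeps
at least $(q(\beta-b)-o(1))W$ bits at its two endpoints together, however long
its ACKs are. Among protocols whose ACKs echo the header, the minimum state per
endpoint is $(q(\beta-b)+o(1))W$ (Theorem~\ref{t:threshold}).

\item If $b>\beta$, the state needed to come within a fraction $\eps$ of full
throughput is $\Theta(\log(1/\eps))$ bits for $e^{-cW}\le\eps\le1/W$. Even
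unbounded headers cannot improve this order (Theorem~\ref{t:log}).

\item The upper bounds are attained by one protocol, which is correct on every
loss pattern and has an expected re-sequencing buffer of $O(W\log W)$ packets
(Theorem~\ref{t:echo}). The threshold remains $\beta$ when ACKs are lost
independently, provided that they may carry a constant number of bits chosen by
the receiver (Theorem~\ref{t:lossy}).
\end{itemize}

Section~\ref{s:rdt} defines the model and our protocol, which is analyzed in
Section~\ref{s:upper}. Section~\ref{s:lower} proves the matching bounds for
arbitrary protocols. Section~\ref{s:ext} treats lossy feedback and design
implications. Earlier work is discussed in Section~\ref{s:related}, and
Section~\ref{s:conc} concludes.

\section{Reliable Data Transfer Protocols}
\label{s:rdt}

\subsection{Assumptions}
As in~\cite{gt13}, the source is saturated, losses are independent, feedback is
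reliable and the round-trip time is fixed. The probability $p\in(0,1)$ does not
depend on $W$, and $q=1-p$. Logarithms are to base $2$, and intervals contain
only integers.

Source packets are numbered $1,2,\ldots$. In slot $t\ge1$ the sender transmits
a header together with the payload of a packet $a_t$, or with a dummy payload,
in which case $a_t=\bot$. The header has
$b_t=\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ bits, so its average length
$b\ge0$ need not be an integer. The number $a_t$ is not transmitted unless the
protocol encodes it in headers. Let $x_1,x_2,\ldots$ be independent
Bernoulli$(q)$ variables. If $x_t=1$, the transmission arrives and the receiver
returns an ACK, which may be any string. If $x_t=0$, the receiver observes an
empty slot. The sender sees the ACK, or a time-out, at the beginning of slot
$t+W$. We shift the receiver's clock so that transmission $t$ arrives in its
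slot $t$.

From one slot to the next, an endpoint retains only
\begin{itemize}
\item its \emph{control state}, which has $S_s$ bits at the sender and $S_r$
bits at the receiver, and
\item a \emph{pointer}, which is a non-decreasing integer that lies in $[0,t]$
in slot $t$.
\end{itemize}
The pointer stands for the cumulative sequence number, which even go-back-$N$
needs. The actions of an endpoint in a slot are arbitrary functions of its
state, its pointer, the slot number, the header or ACK that it has just seen (or
the absence of one), and a common random seed independent of the losses. In
particular, the transmission in slot $t$ is determined by the seed and
$x_1,\ldots,x_{t-W}$. Payloads are opaque. The sender can fetch any packet by
its number. The receiver can store payloads in buffer cells, and move, discard
or deliver them. Neither can inspect a payload or a cell, since the buffer
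would otherwise be uncounted control state.

A protocol is \emph{reliable} if, for every seed and loss pattern, the payloads
delivered to the application are those of packets $1,2,\ldots$ in this order.
It is an \emph{echo protocol} if each ACK is a fixed function of the header
being acknowledged, as in \srarq.

\subsection{Performance Metrics}
Let $R_t$ be the set of packets that have arrived by the end of slot $t$, and
let $D_t$ be the number delivered. Reliability implies $[1,D_t]\subseteq R_t$,
so the throughput is at most $q$ packets per slot. The \emph{throughput gap} is
\begin{equation}
    \eps=1-\liminf_{T\to\infty}\frac{\E{D_T}}{qT}.
\end{equation}
A sequence of protocols, one for each $W$, has \emph{asymptotically full
throughput} if its gap tends to zero as $W\to\infty$. The re-sequencing buffer
occupancy $Q_t$ is the number of payloads held by the receiver.

The constant $\beta$ enters both sides of the analysis through the function
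\begin{equation}
    \psi(\pi)=h(\pi)-p\,h(\pi/p),\qquad 0\le\pi\le p.
\end{equation}
It is continuous and increasing from $\psi(0)=0$, because
$\psi'(\pi)=\log\frac{1-\pi}{p-\pi}>0$. Since $h(1)=0$,
\begin{equation}
\label{e:telescope}
    \sum_{g=1}^{r}\psi(p^g)=h(p^r)+q\sum_{g=1}^{r-1}h(p^g),
\end{equation}
and this quantity increases to $q\beta$ as $r\to\infty$.

\subsection{Echo Based Selective Repeat Protocol}
Our protocol, called \srecho, is deterministic, and each of its ACKs is a copy
of the header. It has a parameter $\sigma\ge0$ satisfying $\sigma+qb>q\beta$,
and an integer parameter $\ell$ with $C_0\log W\le\ell\le W$, where $W\ge2$ and
$C_0$ is a sufficiently large constant. Put
\begin{equation*}
    \gamma=\frac{\sigma+qb-q\beta}{3},\quad
    M=\lceil W/\ell\rceil+1,\quad N=M\ell,\quad
    G=\lceil\log W\rceil,\quad L=G\ell .
\end{equation*}
Note that $W+\ell\le N\le W+2\ell$.

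\noindent\textbf{Lanes and Manifests:}
Time is divided into \emph{frames} of $\ell$ slots and into \emph{rounds} of
$M$ frames. The $j$th frame of every round belongs to \emph{lane} $j$, for
$0\le j<M$. The source is divided into \emph{chunks}, chunk $i\ge0$ being the
packets in $(iL,(i+1)L]$. Chunks are assigned to lanes in increasing order. We
write $d$ for the first undelivered chunk and $f$ for the first unassigned one.

The protocol runs in \emph{sessions}. A session begins at the start of a round
by assigning chunk $d+j$ to lane $j$ and setting $f=d+M$. The \emph{stream} of
a lane is the concatenation of the chunks assigned to it in the session. Each
lane has a \emph{manifest} of $\ell$ packets, which it sends in increasing
order in its next frame. The first manifest consists of the first $\ell$
packets of the stream. After the frame, the manifest is \emph{updated}: the
packets that arrived are replaced by the next unused packets of the stream. If
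the stream has too few of these, the lane first takes chunk $f$, and $f$ is
incremented. At the end of a round, $d$ is set to the smallest chunk that meets
one of the $M$ updated manifests, and all earlier chunks are delivered.

\noindent\textbf{Records:}
The last packet taken from a stream is its \emph{cursor}. The cursor always
belongs to the manifest, because an update either changes nothing or adds new
packets. The \emph{offset} of a packet is its distance back from the cursor
along the stream. The \emph{record} of a manifest lists
\begin{enumerate}
\item the set of offsets of its packets, as an index into a fixed family
$\mathcal F$ of sets;
\item the position of the cursor within its chunk;
\item the numbers, modulo $N$ and in stream order, of the chunks that meet the
manifest.
\end{enumerate}
Lemma~\ref{l:record} constructs $\mathcal F$ so that every record can be padded
to $k=\lfloor(q\beta+2\gamma)\ell\rfloor$ bits. Both endpoints store the first
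$k_1=\min\{k,\lfloor\sigma\ell\rfloor\}$ bits of the current record of each
lane. The other $k_2=k-k_1$ bits are encoded with a binary linear code, given
by Lemma~\ref{l:code}, and the codeword fills the headers of the frame that
carries the manifest. Once that frame is sent, the sender forgets these bits.
Thus for $\sigma=0$ the endpoints store nothing per lane. In the first round of
a session the manifests are computed from $d$, and headers are not used.

\noindent\textbf{Aborts:}
A session is \emph{aborted} at a frame if
\begin{itemize}
\item[(A1)] the header bits that arrived do not determine the $k_2$ encoded
bits (not tested in the first round), or
\item[(A2)] the offset set of the updated manifest is not in $\mathcal F$, or
\item[(A3)] the update would make $f-d>N$.
\end{itemize}
After an abort in round $r$, the value of $d$ is frozen, the receiver discards
its undelivered payloads, and the rest of round $r$ and all of round $r+1$ are
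ignored. A new session begins in round $r+2$. The sender transmits dummies from
the time it learns of the abort until then.

These rules define a \emph{scheduler} whose only inputs are the losses and the
header bits that arrive. Each endpoint runs a copy of it, as shown in
Algorithm~\ref{a:echo}.

\begin{algorithm}
\caption{\srecho\ events and actions.}
\label{a:echo}
\textbf{Sender:}
\begin{itemize}
\item \textbf{ACK or Timeout:} pass the echoed header, or the loss, to the
scheduler
\item \textbf{Slot($t$):} send the next packet of the current frame's manifest,
with the next $b_t$ bits of its codeword as header
\end{itemize}
\textbf{Receiver:}
\begin{itemize}
\item \textbf{Receive:} put the payload in staging cell $t\bmod\ell$, echo the
header and pass it to the scheduler
\item \textbf{Empty slot:} report the loss to the scheduler
\end{itemize}
\textbf{Scheduler,} on completing a frame that is not ignored:
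\begin{enumerate}
\item recover the manifest, or abort by (A1)
\item (receiver only) move the staged payloads to the cells of their packets
\item update the manifest and form its record, or abort by (A2) or (A3)
\item if the frame ends a round, update $d$ and (receiver only) deliver the
chunks before $d$
\end{enumerate}
\end{algorithm}

\section{Performance Analysis of \srecho}
\label{s:upper}

We first show that records are short and survive the channel, and then bound
the time for which a chunk stays unfinished. In this section, $c$ and $C$
denote positive constants that depend only on $p$, $b$ and $\sigma$ and may
change from line to line.

\subsection{Record Length}

\begin{lemma}
\label{l:record}
There is a family $\mathcal F$ for which every record has at most $k$ bits and,
in a session run without aborts, each manifest has its offset set in
$\mathcal F$ with probability at least $1-e^{-c\ell}$.
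\end{lemma}
\begin{proof}
Choose $\delta\in(0,1/2)$ and then an integer $K\ge1$ such that
\begin{equation*}
    \delta\log(1/\delta)+6\delta\le\gamma/2,\qquad
    \sum_{g\ge K}(g+1)qp^g\le\delta/2 .
\end{equation*}
For a set $X$ of non-negative integers let
$w(X)=\sum_{o\in X}(1+\lfloor o/\ell\rfloor)$. We put $X$ in $\mathcal F$ if
there are consecutive intervals $J_0,\ldots,J_{K-1}$, starting at $0$ and of
lengths $n_g\in[0,\ell]$, such that, with $m_g=|X\cap J_g|$ and
$X'=X\setminus\bigcup_g J_g$,
\begin{equation}
\label{e:family}
    \sum_{g<K}n_g\,h(m_g/n_g)\le(q\beta+\gamma/2)\ell,
    \qquad w(X')\le\delta\ell .
\end{equation}
Terms with $n_g=0$ are zero.

We begin with the length. There are at most $(\ell+1)^{2K}$ choices of the
$n_g$ and $m_g$. For each of them, $\binom nm\le2^{nh(m/n)}$ leaves at most
$2^{(q\beta+\gamma/2)\ell}$ choices of $X\setminus X'$. The number of choices
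of $X'$ is at most
\begin{equation*}
    \delta^{-\delta\ell}\sum_{X'\text{ finite}}\delta^{w(X')}
    =\delta^{-\delta\ell}\prod_{j\ge1}(1+\delta^j)^\ell
    \le2^{(\delta\log(1/\delta)+3\delta)\ell}.
\end{equation*}
Every element of $X\in\mathcal F$ is less than $(K+\delta\ell)\ell$, so the
manifest meets at most $(K+\delta\ell)/G+2$ chunks. Each chunk number takes
$\lceil\log N\rceil\le G+2\le3G$ bits, for a total of $3\delta\ell+O(\log W)$.
The cursor position takes $O(\log W)$ bits. The record therefore has at most
$(q\beta+\gamma)\ell+O(\log W)$ bits, which is at most $k$ when $C_0$ is large.

Now consider a lane after $r$ updates. View its manifest as $\ell$ seats, in
which each new packet takes a vacated seat. The \emph{age} of a packet is the
number of updates that it has survived. In every frame, given the past, the
seats are vacated independently with probability $q$. The ages in the $\ell$
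seats are therefore independent copies of $\min\{\Gamma,r\}$, where
$\pr{\Gamma=g}=qp^g$ for $g\ge0$.

Let $J_g$ be the interval of offsets of the packets that entered the manifest
at update $r-g$, where update $0$ creates the first manifest. For $g<r$ we have
$n_g\sim\Bin(\ell,q)$ and $m_g\sim\Bin(\ell,qp^g)$. Also $n_r=\ell$ and
$m_r\sim\Bin(\ell,p^r)$, and $J_g$ is empty for $g>r$. If these variables are
replaced by their means, the sum in~\eqref{e:family} is at most $q\beta\ell$,
by~\eqref{e:beta} when $r\ge K$ and by~\eqref{e:telescope} when $r<K$. The
function $u\,h(v/u)$ is uniformly continuous on $0\le v\le u\le1$. Hoeffding's
inequality, applied to the $2K$ variables, now shows that the first condition
in~\eqref{e:family} fails with probability at most $Ce^{-c\ell}$, uniformly in
$r$.

A packet of age $g$ has offset less than $(g+1)\ell$. Hence $w(X')$ is
stochastically dominated by a sum of $\ell$ independent copies of
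$(\Gamma+1)\mathbf 1\{\Gamma\ge K\}$. This variable has an exponential tail and
mean at most $\delta/2$, so by Chernoff's bound the second condition fails with
probability at most $e^{-c\ell}$. Constant factors are absorbed by decreasing
$c$, since $\ell\ge C_0$.
\end{proof}

\begin{lemma}
\label{l:code}
For every frame there is a linear code for which (A1) has probability at most
$e^{-c\ell}$.
\end{lemma}
\begin{proof}
There is nothing to prove if $k_2=0$. Otherwise $k_2\le(qb-\gamma)\ell+1$. The
number of header bits that arrive is $\nu=\sum_t x_tb_t$, summed over the
frame, and has mean at least $q(b\ell-1)$. By Hoeffding's inequality,
$\nu\ge k_2+\gamma\ell/2$ except with probability $e^{-c\ell}$. Any $\nu$ given
columns of a uniformly random binary matrix with $k_2$ rows have rank less than
$k_2$ with probability at most $2^{k_2-\nu}$. Some fixed generator matrix does
at least as well as the average.
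\end{proof}

Whether (A1) occurs depends only on the loss pattern. A decoding failure is
therefore always detected, and by both endpoints.

\subsection{Chunk Lifetime}
Call an assigned chunk \emph{finished} once all of its packets have arrived in
the current session. An unfinished chunk meets the manifest of its lane, since
it contains either a packet awaiting another transmission or the cursor. A
finished chunk meets no manifest. At the end of a round, $d$ is thus the oldest
unfinished chunk. If a session is running at the end of round $r$, let $r-A_r$
be the round in which this chunk was assigned. Otherwise let $A_r=0$.

\begin{lemma}
\label{l:age}
For all $r$ and $v$, $\pr{A_r\ge v}\le CWe^{-cv}$. The same bound holds for the
rounds of a given session, conditionally on the history before that session.
\end{lemma}
\begin{proof}
Suppose that a lane is assigned a chunk in round $r'$, and condition on the
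history up to the end of that round. Let $u\ge2G/q$ be an integer. Unless the
session is aborted, the next $u$ updates of the lane take $\Bin(u\ell,q)$
packets from its stream. This number has mean at least $2L$, so it is at least
$L$ except with probability $e^{-qu\ell/8}$. In that case the whole chunk has
entered the manifest, and at most $\ell$ of its packets remain there. Each of
them survives $u$ more updates with probability $p^u$. So the probability that
the session is running and the chunk is unfinished at the end of round $r'+2u$
is at most $e^{-qu\ell/8}+\ell p^u\le2\ell e^{-cu}$.

A lane takes at most one chunk per round, because $L\ge2\ell$. Summing over the
$M$ lanes and over $r'\le r-v$, with $u=\lfloor(r-r')/2\rfloor$, proves the
bound for $v\ge4G/q+2$. For smaller $v$, the bound is at least $1$ once $c$ is
small enough.
\end{proof}

\subsection{State, Throughput and Buffer}

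\begin{theorem}
\label{t:echo}
Fix $p$, $b\ge0$ and $\sigma\ge0$ with $\sigma+qb>q\beta$. For
$C_0\log W\le\ell\le W$, \srecho\ is a reliable echo protocol with
\begin{equation*}
    S_s,S_r\le\sigma W+C\ell,\qquad
    \eps\le e^{-c\ell},\qquad
    \sup_t\E{Q_t}\le CW\log W .
\end{equation*}
\end{theorem}
\begin{proof}
\emph{Reliability.} The two schedulers see the same inputs, so they make the
same decisions. The sender's copy completes frame $n$ at the beginning of slot
$n\ell+W$. The next frame of the same lane, frame $n+M$, begins after this slot
and ends by slot $n\ell+W+2\ell$. Every record, and every decision to begin a
new session, is therefore available in time.

From the creation of a manifest until its frame is processed, its chunks lie in
$[d,f)$, and $f-d\le N$ by (A3). Their numbers are thus determined by $d$ and
their residues. The offsets and the cursor position locate each packet within
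these chunks. By induction over frames, the scheduler either aborts or recovers
exactly the manifest that was sent. So the receiver places every payload
correctly, and it delivers only finished chunks.

\emph{State.} Each endpoint uses $dL$ as its pointer. It stores
$Mk_1\le\sigma(W+2\ell)$ record bits, the losses and header bits of the frame
being read, the difference $f-d$, the smallest chunk among the updated
manifests of the current round (relative to $d$), and a constant number of bits
that locate the ignored rounds and the first round of the session. The sender
also holds at most three records whose frames are not yet completely sent. The
total is at most $\sigma W+C\ell$.

\emph{Throughput.} During round $r+1$ of a running session, the chunks in
$[d,f)$ were assigned in rounds $r-A_r,\ldots,r+1$. Hence $f-d\le M(A_r+2)$,
and (A3) requires $A_r+2>\ell$. Until its abort, a session agrees with the
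session without aborts that is driven by the same losses. By
Lemmas~\ref{l:record}--\ref{l:age}, given the history before a session, the
probability that it is aborted in any specified round is at most
\begin{equation*}
    2Me^{-c\ell}+CWe^{-c\ell}\le\phi,\qquad\phi:=e^{-c\ell/2},
\end{equation*}
when $C_0$ is large. With conditional probability at least $1/2$, a session
therefore lasts more than $\lfloor1/(2\phi)\rfloor\ge1/(4\phi)$ rounds. At most
$4\phi r+1$ such long sessions begin in the first $r$ rounds, so the expected
number of all sessions that begin in these rounds is at most $8\phi r+2$.

Each arrival in the first $r$ rounds yields a distinct delivered packet, apart
from at most $2N+LN$ arrivals per session. These are the arrivals in the two
rounds affected by an abort, and those in chunks of $[d,f)$ when the session or
the $r$th round ends. Thus
\begin{equation*}
    \E{D_{rN}}\ge qrN-(8\phi r+2)(L+2)N,
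\end{equation*}
and $\eps\le8\phi(L+2)/q$. Since $L\le\ell^2$, this is at most $e^{-c\ell}$
after decreasing $c$.

\emph{Buffer.} Every payload held during round $r+1$ arrived in round $r-A_r$
or later. Hence $Q_t\le N(A_r+2)$, and Lemma~\ref{l:age} gives
$\E{A_r}\le C\log W$.
\end{proof}

\section{Asymptotic Analysis of Arbitrary Protocols}
\label{s:lower}

We now consider any reliable protocol with gap $\eps$. Throughout this section,
\begin{equation*}
    S=\begin{cases}
        S_s, & \text{for an echo protocol},\\
        S_s+S_r, & \text{otherwise}.
      \end{cases}
\end{equation*}
The \emph{configuration} of an endpoint is its state together with its pointer.
In an echo protocol the receiver's configuration has no influence on the
sender, and it is to be omitted wherever it appears below.

We fix a horizon $T$, and within the proofs of the lemmas $o(1)$ refers to
$T\to\infty$ with everything else fixed. A pointer gains at most $T$ in $T$
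slots. Its increment over $n$ consecutive slots, averaged over the position of
these slots, is therefore at most $n+o(1)$.

\subsection{Regular Slots}
A protocol may send duplicates, postpone retransmissions and choose new packets
adaptively. We first show that, near full throughput, it must still treat most
packets as selective repeat does. For $s\le T$ with $a_s\ne\bot$, let $s^+$ be
the next slot in $(s,T]$ in which packet $a_s$ is sent, if there is one.

\begin{define}
Slot $s$ is \emph{useful} if $a_s\ne\bot$ and $a_s\notin R_{s-1}$. It is
\emph{regular} if it is useful and either $x_s=1$ and $s^+$ does not exist, or
$x_s=0$ and $s^+$ exists and satisfies $s^+\ge s+W$.
\end{define}

\begin{lemma}
\label{l:regular}
The expected number of irregular slots in $[1,T]$ is at most
$(4\eps/q+o(1))T$.
\end{lemma}
\begin{proof}
Let $U$ be the expected number of slots that are not useful. Usefulness of $s$
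is independent of $x_s$, so $q(T-U)=\E{|R_T|}\ge\E{D_T}$. Hence
$U\le(\eps+o(1))T$. A useful slot can be irregular in three ways.

First, $x_s=1$ and $s^+$ exists. Then $s^+$ is not useful, and $s\mapsto s^+$
is injective. The expected number of these slots is at most $U$.

Second, $x_s=0$ and $s^+<s+W$. The event that $s$ is useful and $s^+<s+W$ is
determined by the seed and $x_1,\ldots,x_{s-1}$, so it is independent of $x_s$.
Comparison with the first case bounds the expected number by $(p/q)U$.

Third, $x_s=0$ and $s^+$ does not exist. Let $n=\lfloor qT\rfloor$. Since
$D_T\le\sum_{t\le T}x_t$,
\begin{equation*}
    \E{|R_T\cap[1,n]|}\ge\E{\min\{D_T,n\}}
    \ge\E{D_T}-O(\sqrt T)\ge(1-\eps-o(1))qT .
\end{equation*}
Thus both $[1,n]\setminus R_T$ and $R_T\setminus[1,n]$ have expected size at
most $(\eps+o(1))qT$. Slots of the third kind with $a_s\le n$ give distinct
elements of the former set. The expected number of all useful slots with
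$a_s>n$ is $1/q$ times the expected size of the latter. The third kind
therefore contributes at most $(2\eps+o(1))T$.

The lemma follows because $4+p/q\le4/q$.
\end{proof}

\subsection{Scaling Regime I: Linear State}
The next proof cuts the system at a given time and runs it forward to see which
old packets it sends again. A single run is not enough for the exact constant,
since it does not reveal the packets in flight that are about to arrive. We
therefore use several runs with slightly different losses, which together need
only slightly more header bits than one run.

\begin{lemma}
\label{l:linear}
For every $p$, $b$ and $\zeta>0$ there are $\eps_0>0$ and $W_0$ such that every
reliable protocol with $W\ge W_0$ and $\eps\le\eps_0$ has
$S\ge(q(\beta-b)-\zeta)W$.
\end{lemma}
\begin{proof}
By~\eqref{e:telescope}, we can choose $K\ge1$ with
$\sum_{g=1}^{K}\psi(p^g)\ge q\beta-\zeta/4$. Choose $q'\in(q,1)$ with
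$(q'-q)b\le\zeta/4$. Then choose a large integer $m$ and a small
$\theta\in(0,p^K)$ so that $\eta:=m\theta+(q/q')^m\le1/2$ and
\begin{equation}
\label{e:choice}
    \psi(p^g-\theta)-h(\eta)\ge\psi(p^g)-\frac{\zeta}{4K},
    \qquad 1\le g\le K .
\end{equation}

The \emph{chain} of a slot $s$ is the sequence $s,s^+,(s^+)^+,\ldots$. Call $s$
\emph{good} if those of the first $K+1$ terms of its chain that exist are all
regular, and let $\theta_s$ be the probability that $s$ is not good. An
irregular slot is among the first $K+1$ terms of at most $K+1$ chains. By
Lemma~\ref{l:regular},
\begin{equation}
\label{e:bad}
    \sum_{s\le T}\theta_s\le(K+1)(4\eps/q+o(1))T .
\end{equation}

\emph{The cut.} Fix $\tau\in[KW,T-W]$ and let $J=(\tau,\tau+W]$. The packets
and headers sent in $J$ are determined by the seed and $x_1,\ldots,x_\tau$.
Construct $m$ runs of the protocol that share the seed and
$x_1,\ldots,x_\tau$. In run $j$, the outcome of slot $i\in J$ is $y_iz_i^j$,
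where the $y_i$ are Bernoulli$(q')$ and the $z_i^j$ are Bernoulli$(q/q')$.
Outcomes after slot $\tau+W$ are new Bernoulli$(q)$ variables. All these
variables are independent, so each run has the law of the original system.

Let $V$ consist of the seed, $x_1,\ldots,x_{\tau-KW}$ and all the new
variables. Let $Z$ consist of the sender's configuration after slot $\tau+W$,
the receiver's configuration after slot $\tau$, and the headers of the slots
$i\in J$ with $y_i=1$. The variable $Z$ is common to all runs. It contains
every header from $J$ that arrives in any run, so $(Z,V)$ determines all
transmissions after slot $\tau+W$ in all runs.

The value that each pointer in $Z$ had $KW$ slots earlier is determined by $V$.
A non-negative integer variable with mean $\mu$ has entropy at most
$\log(e(1+\mu))$, which is concave in $\mu$. Hence, for large $T$ and on
average over $\tau$,
\begin{equation}
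\label{e:cut-upper}
    H(Z\mid V)\le S+q'(bW+1)+2\log\big(e(1+2KW)\big).
\end{equation}

For $s\in(\tau-KW,\tau]$, let $Y_s$ indicate that $a_s\ne\bot$ and that packet
$a_s$ is sent during $(\tau+W,T]$ in at least one run. This is a function of
$Z$, $V$ and $x_{<s}=(x_1,\ldots,x_{s-1})$. Since $x_s$ is independent of
$(V,x_{<s})$, the chain rule gives
\begin{equation}
\label{e:cut-lower}
    H(Z\mid V)\ge\sum_s I(x_s;Z\mid V,x_{<s})
    =\sum_s I(x_s;Z,V,x_{<s})\ge\sum_s I(x_s;Y_s),
\end{equation}
where the sums are over $s\in(\tau-KW,\tau]$.

\emph{A single slot.} Let $s\in(\tau-gW,\tau-(g-1)W]$, where $1\le g\le K$. Let
$E_s$ indicate that $a_s\ne\bot$ and $a_s\notin R_\tau$. We claim that
\begin{equation}
\label{e:claims}
    \pr{E_s=1}\ge p^g-\theta_s,\qquad
    \pr{Y_s\ne E_s}\le m\theta_s+(q/q')^m .
\end{equation}
If $s$ is good, its chain has at most $g$ terms in $[s,\tau]$, because they are
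at least $W$ apart. Consider the outcomes of the first $g$ terms of the chain,
completed with independent Bernoulli$(q)$ variables if there are fewer terms.
Membership of a slot in the chain is decided before its outcome is drawn, so
these $g$ outcomes are all losses with probability $p^g$. If they are, and $s$
is good, then $E_s=1$. This proves the first claim.

For the second, suppose that $s$ is good in all $m$ runs, which fails with
probability at most $m\theta_s$. If $E_s=0$, some term of the chain in
$[s,\tau]$ was successful. That term is regular, so the chain ends there in
every run and $Y_s=0$. If $E_s=1$, all terms in $[s,\tau]$ were lost. In each
run the chain then has a first term $i>\tau$, and $i$ is regular. If
$i>\tau+W$, then $Y_s=1$. Otherwise $i\in J$. In that case $i$ is the same in
all runs and is determined by the seed and $x_1,\ldots,x_\tau$. Except on an
event of probability at most $(q/q')^m$, we have $z_i^j=0$ for some $j$. In
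that run $i^+$ exists and $i^+\ge i+W>\tau+W$, so again $Y_s=1$. This
proves~\eqref{e:claims}.

Since $E_s=1$ implies $x_s=0$, we have $I(x_s;E_s)=\psi(\pr{E_s=1})$. Moreover
$I(x_s;Y_s)\ge I(x_s;E_s)-H(E_s\mid Y_s)$. If $\theta_s\le\theta$,
then~\eqref{e:claims} and Fano's inequality bound this from below by the left
side of~\eqref{e:choice}. If $\theta_s>\theta$, we use $I(x_s;Y_s)\ge0$ and
$\psi\le1$. In both cases,
\begin{equation}
\label{e:slot}
    I(x_s;Y_s)\ge\psi(p^g)-\frac{\zeta}{4K}-\frac{\theta_s}{\theta}.
\end{equation}

\emph{Summation.} Insert~\eqref{e:slot} into~\eqref{e:cut-lower} and average
over $\tau$. Each $g$ accounts for $W$ slots, and each $s$ occurs for at most
$KW$ values of $\tau$. Using~\eqref{e:bad} and~\eqref{e:cut-upper} and letting
$T\to\infty$, we obtain
\begin{equation*}
    S+q'(bW+1)+2\log\big(e(1+2KW)\big)
    \ge\Big(q\beta-\frac{\zeta}{2}-\frac{4K(K+1)\eps}{q\theta}\Big)W .
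\end{equation*}
As $q'b\le qb+\zeta/4$, the lemma follows for small $\eps_0$ and large $W_0$.
\end{proof}

\begin{theorem}
\label{t:threshold}
Fix $p$ and $b\ge0$. Let $\sigma^*$ be the infimum of those $\sigma\ge0$ for
which reliable echo protocols with $S_s,S_r\le\sigma W$ can have asymptotically
full throughput. Then
\begin{equation*}
    \sigma^*=q\max\{\beta-b,\,0\}.
\end{equation*}
With arbitrary ACKs, reliability and asymptotically full throughput require
$S_s+S_r\ge(q(\beta-b)-o(1))W$ as $W\to\infty$.
\end{theorem}
\begin{proof}
Both lower bounds follow from Lemma~\ref{l:linear}. For the upper bound, apply
Theorem~\ref{t:echo} with any $\sigma>q\max\{\beta-b,0\}$ and
$\ell=\lceil C_0\log W\rceil$.
\end{proof}

\subsection{Scaling Regime II: Sublinear State}
Above the threshold, the remaining obstacle is a run of consecutive losses. It
can destroy everything that the sender has written into headers about the
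corresponding slots of the previous round trip.

\begin{lemma}
\label{l:burst}
Let $n$ be the least positive integer with
$2^S(8n+1)^2\max\{p,q\}^n\le1/4$. If $n\le W$, then every reliable protocol,
with headers and ACKs of any length, has
\begin{equation*}
    \eps\ge\frac{q\,p^n}{16\,n}.
\end{equation*}
\end{lemma}
\begin{proof}
Fix $\tau\in[0,T-W-n]$, and let $J=(\tau,\tau+n]$ and $J'=(\tau+W,\tau+W+n]$.
Let $V$ consist of the seed and the outcomes of all slots outside $J$. Let $Z$
consist of the receiver's configuration after slot $\tau+n$ and the sender's
configuration after slot $\tau+W+n$. Consider three events:
\begin{itemize}
\item[$\mathcal A$:] the receiver's pointer gains at most $8n$ during $J$, and
the sender's pointer gains at most $8n$ during $J'$;
\item[$\mathcal B$:] all transmissions in $J'$ are lost;
\item[$\mathcal C$:] all slots in $J\cup J'$ are regular.
\end{itemize}
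The event $\mathcal A$ depends only on the seed and $x_1,\ldots,x_{\tau+n}$.
Since $n\le W$, it is independent of $\mathcal B$. By Markov's inequality, its
probability is at least $3/4-o(1)$ on average over $\tau$.

Fix a value of $V$ for which $\mathcal B$ holds. All transmissions up to slot
$\tau+W$ are then fixed, including those in $J$. So are the receiver's inputs
during $(\tau+n,\tau+W+n]$. Hence $Z$ determines all transmissions after $J'$.
On $\mathcal C$, these transmissions reveal the outcomes in $J$. Indeed, let
$s\in J$. If $x_s=1$, packet $a_s$ is not sent again by time $T$. If $x_s=0$,
then $s^+>\tau+W$. Either $s^+$ comes after $J'$, or it lies in $J'$, is lost,
and is followed by another transmission after slot $\tau+2W$. Thus $x_s=0$
exactly when $a_s$ is sent during $(\tau+W+n,T]$.

The values of the pointers just before $J$ and $J'$, respectively, are fixed by
$V$. So $Z$ takes at most $2^S(8n+1)^2$ values on $\mathcal A$, and at most
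that many loss patterns on $J$ lead to $\mathcal A\cap\mathcal C$. Each has
probability at most $\max\{p,q\}^n$. Therefore
$\pr{\mathcal A\cap\mathcal B\cap\mathcal C}\le p^n/4$, and
\begin{equation*}
    1-\pr{\mathcal C}\ge p^n\big(\pr{\mathcal A}-1/4\big).
\end{equation*}
On average over $\tau$, the right side is at least $p^n/2-o(1)$. By
Lemma~\ref{l:regular}, the left side is on average at most $8n\eps/q+o(1)$.
\end{proof}

\begin{theorem}
\label{t:log}
Fix $p$ and $b>\beta$. There is a constant $c>0$ such that, for large $W$ and
$e^{-cW}\le\eps\le1/W$, the least value of $\max\{S_s,S_r\}$ over reliable
protocols with gap at most $\eps$ is $\Theta(\log(1/\eps))$. The upper bound is
attained by an echo protocol, and the lower bound holds for headers and ACKs of
any length.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{t:echo} with $\sigma=0$ and
$\ell=\lceil C\log(1/\eps)\rceil$. For large $C$ and small $c$, this $\ell$ is
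in the permitted range and gives a gap of at most $\eps$. For the lower bound,
the integer $n$ of Lemma~\ref{l:burst} is $O(S+1)$. Either $n>W$, or
$\eps\ge qp^n/(16n)$. In both cases $n=\Omega(\log(1/\eps))$.
\end{proof}

\section{Extensions and Implications}
\label{s:ext}

\subsection{Lossy Feedback}
Suppose that each ACK is lost independently with a fixed probability $p_a<1$,
and that the sender sees a lost ACK as a time-out. The remedy proposed
in~\cite{gt13} is to send $\Theta(\log W)$ copies of every ACK, each of
$\Theta(\log W)$ bits. One ACK of constant length per arriving packet is
enough, even with logarithmic state.

\begin{theorem}
\label{t:lossy}
Lemmas~\ref{l:linear} and~\ref{l:burst} remain true with lossy feedback.
Conversely, let $b>\beta$. There are constants $a,c,C,C_0>0$, depending only on
$p$, $p_a$ and $b$, such that for $C_0\log W\le\ell\le W$ some reliable protocol
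with ACKs of $a$ bits has $S_s,S_r\le C\ell$, $\eps\le e^{-c\ell}$ and
$\sup_t\E{Q_t}\le CW\log W$.
\end{theorem}
\begin{proof}
A sender with reliable feedback can use the seed to discard ACKs at random.
This proves the first statement.

For the second, we modify \srecho\ with $\sigma=0$. Take
$M=\lceil W/\ell\rceil+2$, and let only the receiver run the scheduler. After
frame $n$, the receiver forms an \emph{instruction}. It consists of $d\bmod N$
and the record for frame $n+M$, or a symbol \emph{blank} in place of the record
if that frame is already known to be ignored. The records for the first round
of a session are issued in this way during the preceding ignored round. Their
offset set $[0,\ell-1]$ is in $\mathcal F$. The first session is also preceded
by an ignored round.

An instruction has $O(\ell)$ bits and is linearly encoded into the ACKs of
frame $n+1$. Each slot of that frame yields an ACK at the sender independently
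with probability $q(1-p_a)$. By the proof of Lemma~\ref{l:code}, for a large
constant $a$ the instruction is decoded except with probability $e^{-c\ell}$,
and a failure is detected. This happens in slot $(n+1)\ell+W$, before frame
$n+M$ begins. If the sender obtains a record, it sends that manifest and
encodes the record in the headers. Otherwise it sends dummies and encodes
blank, which costs one more message bit. In every round of a session, including
the first, the receiver tests (A1)--(A3) and also aborts if it decodes blank.

We must check that the sender can recover $d$ from its residue. Its pointer
holds the value from the last instruction that it decoded. Let two successive
decoded instructions be issued after frames $n'<n$. All frames in $(n'+M,n]$
were then blank. The value of $d$ changes only at the end of a round whose last
frame is not blank, and then by less than $N$. It has therefore changed at most
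once between the two instructions, so the residue determines it. Up to the
first decoded instruction all frames are blank, and $d=0$.

It follows that, in a frame that is not ignored, the sender interprets the
record using a value that $d$ had between the creation and the processing of
that record. Reliability now follows as in Theorem~\ref{t:echo}. Each endpoint
stores only $O(\ell)$ additional bits. Given the history before the ignored
round that precedes a session, the new abort condition adds at most
$Me^{-c\ell}$ to the abort probability in each round of that session. The
throughput and buffer estimates of Theorem~\ref{t:echo} then apply with
adjusted constants.
\end{proof}

\subsection{Implications for Protocol Design}

\begin{table}
\caption{Minimum Control State per Endpoint.}
\label{t:summary}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Header & Throughput Gap & Echo Protocols & Arbitrary ACKs\\
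\hline\hline
$b<\beta$ & $o(1)$ & $(q(\beta-b)+o(1))W$ & $\Theta(W)$\\
\hline
$b=\beta$ & $o(1)$ & $o(W)$ & $o(W)$\\
\hline
$b>\beta$ & $e^{-cW}\le\eps\le1/W$ & $\Theta(\log(1/\eps))$ & $\Theta(\log(1/\eps))$\\
\hline
\end{tabular}
\end{table}

Table~\ref{t:summary} collects the results. For echo protocols, they say that
one bit of state and one surviving header bit per round trip are
interchangeable, and that $q\beta W$ bits are needed in total. The threshold is
small: $\beta$ is about $0.011$, $0.082$ and $0.563$ for $p=0.001$, $0.01$ and
$0.1$, and it is below $1$ for all $p\le0.18$. In this range, one echoed header
bit and $O(\log W)$ bits of state replace the sequence numbers, timers and
marks of \srarq. The gap can be made smaller than any fixed power of $1/W$, and
the expected buffer remains $O(W\log W)$.

These are statements about information, and they rely on the model. We have not
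limited computation, and the constants deteriorate as $b$ approaches $\beta$.
The fixed delay is what allows both endpoints to tell which slots were lost.
With variable delay or reordering, \srecho\ would need additional header
information to identify the slots.

\section{Related Work}
\label{s:related}

We know of no earlier lower bound on the control state needed for full
throughput, nor of an earlier trade-off between this state and the header
length. The closest lines of work are the following.

\noindent\textbf{Buffer and Delay Analysis:} The re-sequencing buffer of
selective repeat was analyzed by Rosberg and Shacham~\cite{ros89}. The
large-window setting used here, and the attention to header and ACK lengths,
come from Ghaderi and Towsley~\cite{gt13}. Coding across payloads as a way to
reduce in-order delay is studied in~\cite{cloud,joshi}. These papers measure
stored payloads or waiting times rather than control state.

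\noindent\textbf{Hardware Transports:} IRN~\cite{irn} replaces go-back-$N$ by
selective retransmission with bitmaps sized to the bandwidth-delay product, and
reports worse performance for a variant without a bitmap when a window contains
several losses. SRNIC~\cite{srnic} moves the bitmaps to host memory, where our
model would still count them. DCP~\cite{dcp} tracks packets without a bitmap,
but relies on switches that forward the headers of dropped packets over a
lossless control plane. In our setting, a header is lost together with its
payload.

\noindent\textbf{State Carried in Packets:} The idea of sending state to a peer
and having it returned is not ours. It underlies the stateless connections of
Aura and Nikander~\cite{aura} and the Trickles stack~\cite{trickles}, which
frees the server of per-connection state by keeping that state at the client.
Purczynski and Zalewski~\cite{juggling} describe the use of echoed packets as
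storage. \srecho\ applies this idea to the scoreboard at both endpoints at
once, over a lossy path and at the least possible header rate.

\noindent\textbf{Protocol Information:} Gallager~\cite{gallager} introduced the
use of information theory to bound protocol overhead, in his case the overhead
of conveying message starts and lengths. The length of joint acknowledgements
to many users is studied in~\cite{kalor}. The coordinate-wise
decomposition~\eqref{e:cut-lower} is a standard device in space lower
bounds~\cite{bjks}, and Lemma~\ref{l:code} is the usual random linear coding
argument for erasure channels.

\section{Conclusion}
\label{s:conc}

We determined the control state that uncoded retransmission protocols need over
a path with independent losses and a fixed round-trip time. Asymptotically full
throughput requires state linear in $W$ when headers are shorter than
$\sum_{g\ge1}h(p^g)$ bits, and logarithmic state suffices when they are longer.
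Three questions remain open: the order of the state exactly at the threshold,
the leading constant below it when ACKs are arbitrary, and the value of the
threshold when the receiver cannot observe empty slots.

\begin{thebibliography}{99}

\bibitem{gt13}
M.~Ghaderi and D.~Towsley, ``On the scalability of reliable data transfer in
high speed networks,'' arXiv:1307.7164, 2013.

\bibitem{irn}
R.~Mittal, A.~Shpiner, A.~Panda, E.~Zahavi, A.~Krishnamurthy, S.~Ratnasamy, and
S.~Shenker, ``Revisiting network support for RDMA,'' in \emph{Proc. ACM
SIGCOMM}, 2018. Extended version: arXiv:1806.08159.

\bibitem{srnic}
Z.~Wang \emph{et al.}, ``SRNIC: A scalable architecture for RDMA NICs,'' in
\emph{Proc. USENIX NSDI}, 2023.

\bibitem{ros89}
Z.~Rosberg and N.~Shacham, ``Resequencing delay and buffer occupancy under the
selective-repeat ARQ,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.

\bibitem{cloud}
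J.~Cloud, D.~Leith, and M.~M\'edard, ``In-order delivery delay of transport
layer coding,'' arXiv:1408.1440, 2014.

\bibitem{joshi}
G.~Joshi, Y.~Kochman, and G.~Wornell, ``On throughput-smoothness trade-offs in
streaming communication,'' arXiv:1511.08143, 2015.

\bibitem{dcp}
W.~Li \emph{et al.}, ``Revisiting RDMA reliability for lossy fabrics,'' in
\emph{Proc. ACM SIGCOMM}, 2025.

\bibitem{aura}
T.~Aura and P.~Nikander, ``Stateless connections,'' in \emph{Proc. Int. Conf.
Information and Communications Security}, 1997.

\bibitem{trickles}
A.~Shieh, A.~C. Myers, and E.~G. Sirer, ``Trickles: A stateless network stack
for improved scalability, resilience, and flexibility,'' in \emph{Proc. USENIX
NSDI}, 2005.

\bibitem{juggling}
W.~Purczynski and M.~Zalewski, ``Juggling with packets: Floating data
storage,'' technical note, 2003.

\bibitem{gallager}
R.~G. Gallager, ``Basic limits on protocol information in data communication
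networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~4, 1976.

\bibitem{kalor}
A.~E. Kal{\o}r, R.~Kotaba, and P.~Popovski, ``Common message acknowledgments:
Massive ARQ protocols for wireless access,'' arXiv:2201.03907, 2022.

\bibitem{bjks}
Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar, ``An information
statistics approach to data stream and communication complexity,'' \emph{J.
Comput. Syst. Sci.}, vol.~68, no.~4, 2004.

\end{thebibliography}

\end{document}
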